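# UNIVERSAL FORECASTING OF CONTINUOUS TIME STATIONARY PROCESSES ON RANDOM CLOCKS

Claude

*Autonomous unpublished manuscript*

Morvai and Weiss showed that the forecast $\varphi_u=E(X_{u+\beta}\mid X_s:s\le u)$ of a stationary process of class $L\log L$ can be learned from one path, with an error that vanishes in Lebesgue time average. We construct an estimator that remains consistent when time is measured by a *clock*, a stationary random measure of finite intensity unknown to the estimator. For càdlàg processes with an integrable local supremum, its distance from $\varphi_{u-}$ tends to zero in density on every atomless clock. The same holds on every clock generated by the process that avoids the predictable times at which $\varphi$ may jump. No estimator can dispense with this last restriction. For Lebesgue measure our estimator needs no path regularity, and a first moment replaces $L\log L$.

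*Keywords:* nonparametric estimation, continuous time stationary processes, stationary random measures

*Classification:* 60G10, 60G25, 60G57, 62G05

## 1. INTRODUCTION

Can the conditional expectation of the next value of a stationary sequence be learned from a single realization, with no knowledge of its law? The question is due to Cover [6]. In its backward form the present is fixed and more and more of the past is revealed. Ornstein [16] solved this for binary sequences. A simpler scheme is in Morvai, Yakowitz and Györfi [15], and Algoet [2] treated integrable sequences. In the forward form the present moves on as the data accumulate. Here the errors cannot always tend to zero (Bailey [3], Ryabko [17]), but their Cesàro means can. For unbounded sequences see Györfi and Ottucsák [9] and Morvai and Weiss [13].

In continuous time one fixes a horizon $\beta>0$ and estimates
$$\varphi_u=E(X_{u+\beta}\mid X_s:s\le u)$$
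from the path on $[0,u]$. After work of Scarpellini [18] on the backward problem, Morvai and Weiss [14] constructed an estimator $\hat R_u$ with
$$\lim_{t\to\infty}\frac1t\int_0^t|\hat R_u-\varphi_u|^p\,du=0\quad\text{almost surely.}\tag{1}$$
They assume $E|X_0|^p<\infty$ if $p>1$, and $E(|X_0|\log^+|X_0|)<\infty$ if $p=1$. This is the strongest universal forward result in continuous time known to us. They also solve the backward problem under a first moment, and we add nothing to that part of their theorem.

Statement (1) says nothing about a set of times of Lebesgue measure zero, and forecasts are often needed on such a set. A reservoir operator, for instance, consults the forecast when the water crosses a warning level or reaches a crest. The estimator of [14] can be wrong at all such times. Take $X_t=\cos(t+\Theta)$ with a uniform phase, let $\beta/\pi$ be irrational, and use the dyadic quantizer suggested in [14]. At a crest $u$, the quantized value $1$ occurs at none of the times $u-\beta,u-2\beta,\dots$. The pattern search fails and the estimate keeps its initial value $0$, while $\varphi_u=\cos\beta\ne0$.

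We therefore replace $du$ by a stationary random measure $A(du)$ of finite intensity, such as a local time or the counting measure of a point process. The estimator is not told $A$. It must serve uncountably many mutually singular measures at once, so they cannot be handled by mixing them into one.

Theorem 1 provides such an estimator for càdlàg processes with $E\sup_{0\le s\le1}|X_s|<\infty$, the target being the left limit $\varphi_{u-}$. It covers all atomless $A$. It also covers all $A$ generated by the process, even from its future, that put no mass on the predictable times at which $\varphi$ may jump. If $\varphi$ is continuous, the error is uniformly small on all unit intervals except a set of density zero. The same estimator satisfies (1) for every $p\ge1$ under $E|X_0|^p<\infty$ alone. This does not conflict with the $L^1$ counterexample in [13], where the target is conditioned on the finite past. Theorem 2 shows that the restriction on the atoms cannot be dropped for any estimator, even for bounded Lipschitz processes.

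Several ingredients have a history. Histogram forecasts are used in [9], and Ornstein [16] accepts an estimate when estimates from different amounts of data agree. Testing forecasts against adapted selection rules is Dawid's notion of calibration [7]. The control of integrals against atomless measures by counting oscillations is in the spirit of Meyer and Zheng [12] and Jakubowski [11]. Our uniform statement is a single path analogue of Aldous' theorem [1] on martingales with a continuous limit; see also Coquet, Mémin and Słomiński [5].

Section 2 defines the estimator and states the theorems, which are proved in Sections 3 and 4. Three auxiliary propositions are in the Appendix.

## 2. RESULTS

We use the framework of [14]. Thus $(T_t)_{t\in\mathbb R}$ is a jointly measurable, measure preserving flow on a probability space, not necessarily ergodic, and $X_t=f\circ T_t$ with $f$ integrable. Let $\mathcal F_u$ be generated by $\{X_s:s\le u\}$ and the null sets, and let $\mathcal F_\infty=\bigvee_u\mathcal F_u$. Fix $\beta>0$ and put
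$$Y_u=X_{u+\beta},\qquad \varphi_u=E(Y_0\mid\mathcal F_0)\circ T_u .$$

A measurable flow acts continuously on $L^1$, so $\mathcal F_u$ is generated, up to null sets, by the $X_s$ with $s\le u$ dyadic. In particular $L^2(\mathcal F_\infty)$ is separable. Only countably many of the mutually orthogonal spaces $L^2(\mathcal F_{u+})\ominus L^2(\mathcal F_u)$ can therefore be nonzero, and by stationarity none is. Hence the filtration satisfies the usual conditions.

Call $X$ *regular* if its paths are càdlàg and $X^*=\sup_{0\le s\le1}|X_s|$ is integrable. The optional projection of a bounded càdlàg process is càdlàg [8, VI.47]. Truncation and Doob's maximal inequality extend this to $Y$ when $X$ is regular. In that case $\varphi$ always denotes the càdlàg version.

A *clock* is a random measure $A$ on $\mathbb R$ such that $EA((0,1])<\infty$ and $A(t+\cdot)=A\circ T_t$ almost surely for each $t$. For regular $X$, a *scheduled revision* is a predictable time $\tau>0$ such that
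$$P(\varphi_\tau\ne\varphi_{\tau-}\mid\mathcal F_{\tau-})>0\quad\text{almost surely on }\{\tau<\infty\}.$$
A clock is *admissible* if one of the following holds:

* $A$ has no atoms, almost surely;
* $A$ is $\mathcal F_\infty$-measurable, and for every scheduled revision $\tau$ we have $A(\{\tau\})=0$ almost surely on $\{\tau<\infty\}$.

We now define the estimator. Let $c_L(x)=\max(-L,\min(x,L))$ and, for $k\ge1$, let $[x]^k=c_k(2^{-k}\lfloor2^kx\rfloor)$. The *cells of order* $k$ are the intervals $\Delta_{k,i}=(i2^{-k},(i+1)2^{-k}]$, $0\le i<2^k$. For an integer $n$ define a pattern and a response by
$$W_{k,i}(n)=\big([X_{n+r2^{-k}}]^k:\ -k2^k\le r\le i\big),\qquad Z_{k,i}(n)=2^k\int_{\Delta_{k,i}}c_k(Y_{n+s})\,ds .$$
Each pattern takes finitely many values. Moreover, $W_{k,i}(n)$ determines $W_{j,i'}(n)$ whenever $j\le k$ and $i'2^{-j}\le i2^{-k}$.

Put $n_1=1$ and $n_{m+1}=n_m+m+\lceil\beta\rceil$. The $m$th *epoch* is $I_m=\{n_m,\dots,n_m+m-1\}$, and its histogram of order $k$ is
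$$h^k_m(i,w)=\frac{\sum_{n\in I_m}Z_{k,i}(n)1\{W_{k,i}(n)=w\}}{\sum_{n\in I_m}1\{W_{k,i}(n)=w\}},\qquad \frac00=0 .$$
The order is chosen from the data. Start with $r_2=0$ and, for $m\ge2$, let
$$k_m=\lfloor\log_2(r_m+2)\rfloor .$$
Call epoch $m$ *good* if
$$\max_{i,w}|h_m^{k_m}(i,w)-h_{m-1}^{k_m}(i,w)|\le1/k_m,$$
and *bad* otherwise. Set $r_{m+1}=r_m+1$ after a good epoch and $r_{m+1}=0$ after a bad one. Each epoch is forecast with the histogram of the preceding one:
$$\hat\varphi_{n+s}=h^{k_m}_{m-1}\big(i,W_{k_m,i}(n)\big)\qquad(m\ge2,\ n\in I_m,\ s\in\Delta_{k_m,i}).\tag{2}$$
At all other times $\hat\varphi_u=0$.

Both $k_m$ and $h^{k_m}_{m-1}$ are known at time $n_m$, and $k_m\le n_{m-1}$. So $\hat\varphi_u$ depends only on the path on $[0,u]$. The process $\hat\varphi$ is adapted and left continuous, hence predictable.

**Theorem 1.** *Let $X$ be a stationary process as above and let $\beta>0$.*

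*(i) If $1\le p<\infty$ and $E|X_0|^p<\infty$, then almost surely*
$$\lim_{t\to\infty}\frac1t\int_0^t|\hat\varphi_u-\varphi_u|^p\,du=0\tag{3}$$
*and*
$$\lim_{t\to\infty}\frac1t\int_0^t\big||\hat\varphi_u-X_{u+\beta}|^p-|\varphi_u-X_{u+\beta}|^p\big|\,du=0 .\tag{4}$$

*(ii) If $X$ is regular and $A$ is an admissible clock, then almost surely, for every $\varepsilon>0$,*
$$\lim_{t\to\infty}\frac1t\,A\big(\{u\in(0,t]:|\hat\varphi_u-\varphi_{u-}|>\varepsilon\}\big)=0 .\tag{5}$$
*If also $1\le p<q<\infty$, $X^*\in L^q$ and $A((0,1])\in L^{q/(q-p)}$, then almost surely*
$$\lim_{t\to\infty}\frac1t\int_{(0,t]}|\hat\varphi_u-\varphi_{u-}|^p\,A(du)=0 .\tag{6}$$

*(iii) If $X$ is regular and $\varphi$ has continuous paths, then (ii) holds for all clocks. Furthermore, almost surely, for every $\varepsilon>0$,*
$$\lim_{N\to\infty}\frac1N\#\Big\{0\le n<N:\sup_{n<u\le n+1}|\hat\varphi_u-\varphi_u|>\varepsilon\Big\}=0 .\tag{7}$$
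*If also $X^*\in L^q$ with $1<q<\infty$, then almost surely*
$$\lim_{N\to\infty}\frac1N\sum_{n=0}^{N-1}\ \sup_{n<u\le n+1}|\hat\varphi_u-\varphi_u|^q=0 .\tag{8}$$

Part (i) gives all four forward conclusions of the theorem in [14], without the $L\log L$ hypothesis. In (ii) the null set may depend on $A$. For an atomless clock one may write $\varphi_u$ in place of $\varphi_{u-}$.

If $\varphi$ does not jump at predictable times, every $\mathcal F_\infty$-measurable clock is admissible. Finite state Markov chains are an example. Part (iii) applies, with every $q$, to stationary Gaussian processes with continuous paths. Indeed, $X^*$ then has all moments, and the stationary Gaussian process $\varphi$ is locally bounded, hence continuous by Belyaev's dichotomy [4].

At atoms the left limit cannot in general be replaced by $\varphi_u$. Let $X_t=\sum_i\xi_ig(t-t_i)$, with Poisson times $t_i$, independent fair signs $\xi_i$, and $g(t)=te^{-t}1\{t>0\}$. Then $\varphi$ jumps by $\xi_ig(\beta)$ at $t_i$, while the path up to $t_i$ carries no information about $\xi_i$.

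At scheduled revisions even the left limit cannot be learned universally. In the next theorem an *estimator* is any Borel function $R_u(x)$ of $(u,x)\in[0,\infty)\times C[0,\infty)$ that depends on $x$ only through its restriction to $[0,u]$. Let $\mathcal C$ be the class of stationary ergodic processes with uniformly bounded, uniformly Lipschitz paths.

**Theorem 2.** *Let $\beta>0$, and let $R$ be an estimator that satisfies (1) with $p=1$ for every process in $\mathcal C$. Then there are $X\in\mathcal C$ and an $\mathcal F_\infty$-measurable clock $A=\sum_{n\in\mathbb Z}\delta_{\theta_n}$, where $\theta_0<\theta_1<\cdots$ are predictable times, such that almost surely*
$$\limsup_{N\to\infty}\frac1N\#\Big\{0\le n<N:|R_{\theta_n}(X)-\varphi_{\theta_n-}|\ge\frac14\Big\}\ge\frac12 .$$

## 3. PROOF OF THEOREM 1

For any random object $\xi$ write $\xi^{(n)}=\xi\circ T_n$. For a nonnegative sequence put
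$$\langle a_n\rangle=\limsup_{N\to\infty}\frac1N\sum_{n=0}^{N-1}a_n .$$
Since $n_M\sim M^2/2$, this upper limit may be computed along $N=n_M$. For the same reason, a set of epochs of density zero covers a set of integers of density zero.

Let $\mathcal I$ be the $\sigma$-field of $T_1$-invariant events. For integrable $\xi\ge0$ the ergodic theorem gives $\langle\xi^{(n)}\rangle=E(\xi\mid\mathcal I)$. Hence, for any random set $S$ of integers and any $c>0$,
$$\langle\xi^{(n)}1_S(n)\rangle\le c\,\langle1_S(n)\rangle+E((\xi-c)^+\mid\mathcal I).\tag{9}$$
In particular, the left side vanishes if $S$ has density zero. We often show that a nonnegative quantity vanishes by bounding it with random variables of arbitrarily small expectation. Pathwise statements are meant almost surely, and it suffices to treat each $\varepsilon>0$ separately.

**Step 1. Comparison with hindsight.** Put $k(n)=k_m$ for $n\in I_m$, $m\ge2$, and $k(n)=0$ otherwise. Define $H$ as $\hat\varphi$ was defined in (2), but with $h_m^{k_m}$ in place of $h_{m-1}^{k_m}$. We claim that
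$$\{n:k(n)\le j\}\ \text{has density zero for every }j,\tag{10}$$
$$\Big\langle\sup_{0<s\le1}|\hat\varphi_{n+s}-H_{n+s}|^p\Big\rangle=0\quad\text{for every }p\ge1.\tag{11}$$

Fix $k,i,w$. On the event where $P(W_{k,i}(0)=w\mid\mathcal I)=0$, the pattern never occurs, and $h^k_m(i,w)=0$ for all $m$. On the complement, Proposition 5.2 applied to the numerator and the denominator shows that $h_m^k(i,w)$ converges as $m\to\infty$ along a set of density one. For each $k$ there are finitely many pairs $(i,w)$. So for every $j$ the bad epochs with $k_m\le j$ have density zero.

A bad epoch $m$ is immediately preceded by $r_m$ good ones, and these runs are disjoint. Thus the sum of $r_m+1$ over bad $m\le M$ is at most $M$. As $r_m+1\ge2^{k_m}-1$,
$$\limsup_{M\to\infty}\frac1M\sum_{m\le M,\ m\text{ bad}}k_m^p\le\sup_{k>j}\frac{k^p}{2^k-1}\quad\text{for every }j.$$
The left side is therefore zero, and in particular the bad epochs have density zero. An epoch with $k_m\le j$ comes at most $2^{j+1}$ epochs after a bad one or after the start. The integers outside the epochs also have density zero, so (10) follows.

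In good epochs $|\hat\varphi-H|\le1/k_m$, and in bad ones $|\hat\varphi-H|\le2k_m$. The bad epochs up to $M$ contribute at most $\sum_{m\le M,\ m\text{ bad}}m(2k_m)^p=o(M^2)$ to the sum in (11). Together with (10) this proves (11).

**Step 2. A calibration inequality.** A *test* is a sequence of random functions $\psi_n$ on $(0,1]$ of the form
$$\psi_n(s)=g_m\big(i,W_{k_m,i}(n)\big)\qquad(m\ge2,\ n\in I_m,\ s\in\Delta_{k_m,i}),$$
where the table $g_m$ is $\mathcal F_{n_m}$-measurable, and $\psi_n=0$ for all other $n$. Thus $\psi_n(s)$ is $\mathcal F_{n+s}$-measurable. We consider two cases:

* (a) $|\psi_n|\le1$, and $\gamma_L=\int_0^1(|Y_s|-L)^+ds$;
* (b) $X$ is regular, $\int_0^1|\psi_n|\le1$, and $\gamma_L=\sup_{0\le s\le1}(|Y_s|-L)^+$.

Put $\Gamma_L=E\big(\gamma_L+E(\gamma_L\mid\mathcal F_0)\mid\mathcal I\big)$. In both cases $E\Gamma_L=2E\gamma_L\to0$ as $L\to\infty$. We claim that
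$$\limsup_{M\to\infty}\frac1{n_M}\Big|\sum_{n<n_M}\int_0^1\psi_n(s)\big(\hat\varphi_{n+s}-c_L(\varphi_{n+s})\big)ds\Big|\le\Gamma_L .\tag{12}$$

At time $n+s$ write
$$\hat\varphi-c_L(\varphi)=(\hat\varphi-H)+(H-c_{k(n)}(Y))+(c_{k(n)}(Y)-c_L(Y))+(c_L(Y)-c_L(\varphi)).$$
The first term contributes nothing, by (11). The second contributes exactly zero in each epoch. Indeed, for a given cell and pattern the test is constant, and $H$ is the average of $c_{k(n)}(Y)$. The third term is at most $(|Y|-L)^+$ in modulus if $k(n)\ge L$, and at most $L$ otherwise. By (10) it contributes at most $E(\gamma_L\mid\mathcal I)$.

Let $D_n$ be the integral of the fourth term against $\psi_n$. It is bounded by $2L$ and is $\mathcal F_{n+\lceil\beta\rceil+1}$-measurable. Since $E(c_L(Y_u)\mid\mathcal F_u)$ lies in $[-L,L]$,
$$|E(c_L(Y_u)\mid\mathcal F_u)-c_L(\varphi_u)|\le|E(c_L(Y_u)\mid\mathcal F_u)-\varphi_u|\le E((|Y_u|-L)^+\mid\mathcal F_u).$$
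Conditioning on $\mathcal F_{n+s}$ under the integral gives
$$|E(D_n\mid\mathcal F_n)|\le E\Big(\int_0^1|\psi_n(s)|(|Y_{n+s}|-L)^+ds\Bigm|\mathcal F_n\Big)\le E(\gamma_L\mid\mathcal F_0)^{(n)}.$$
Proposition 5.1(a) and the ergodic theorem now give (12).

We shall build tests from the following processes on $(0,1]$. A process $e$ is *simple* if, for some order, it is constant on each cell, with an integrable value that is $\mathcal F_a$-measurable, where $a$ is the left endpoint of the cell. It is *elementary of order* $j$ if its value on each $\Delta_{j,i}$ is a nonrandom function of $W_{j,i}(0)$. An elementary process is bounded and is elementary of every higher order.

For dyadic $a\in[0,1)$, the $\sigma$-fields $\sigma(W_{j,a2^j}(0))$ increase to $\mathcal F_a$ up to null sets. By martingale convergence, every simple process is a limit of elementary ones in the norm $E\sup_s|\cdot|$. If it takes only the values $0$ and $1$, rounding gives approximants with the same property.

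**Step 3. Proof of (i).** Let $e$ be elementary of order $j\ge1$. Use the test $\psi_n(s)=\operatorname{sign}(\hat\varphi_{n+s}-e_s^{(n)})$ when $k(n)\ge j$, and $\psi_n=0$ otherwise. For $k(n)\ge j$,
$$|\hat\varphi_{n+s}-e^{(n)}_s|\le\psi_n(s)\big(\hat\varphi_{n+s}-c_L(\varphi_{n+s})\big)+|c_L(\varphi_{n+s})-e^{(n)}_s| .$$
The other $n$ have density zero, and for them the left side is uniformly bounded. Case (a) of (12) and the triangle inequality yield
$$\Big\langle\int_0^1|\hat\varphi_{n+s}-\varphi_{n+s}|\,ds\Big\rangle\le\Gamma_L+E\Big(\int_0^1\big(2|c_L(\varphi_s)-e_s|+(|\varphi_s|-L)^+\big)ds\Bigm|\mathcal I\Big).$$
The map $s\mapsto\varphi_s$ is continuous in $L^1$, so $c_L(\varphi)$ can be approximated in $L^1(ds\times P)$ by simple processes, and then by elementary ones. Choosing first $L$ and then $e$ makes the expectation of the right side arbitrarily small. This proves (3) for $p=1$.

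Now let $p>1$. Jensen's inequality, applied for each cell and pattern, gives
$$\sum_{n\in I_m}\int_0^1((|H_{n+s}|-L)^+)^p\,ds\le\sum_{n\in I_m}\int_0^1((|Y_{n+s}|-L)^+)^p\,ds .\tag{13}$$
We also have
$$|\hat\varphi-\varphi|\le|\hat\varphi-H|+|c_L(H)-c_L(\varphi)|+(|H|-L)^++(|\varphi|-L)^+ .$$
Consider the time averages of the $p$th powers of these four terms. The first tends to zero by (11). So does the second, by (11) and the case $p=1$, because $|c_L(H)-c_L(\varphi)|^p\le(2L)^{p-1}|H-\varphi|$. By (13) and the ergodic theorem, the upper limits of the last two tend to zero as $L\to\infty$. This proves (3).

Finally, (4) follows from (3), the inequality $\big||a|^p-|b|^p\big|\le p|a-b|(|a-b|+|b|)^{p-1}$, Hölder's inequality, and the ergodic theorem for $|\varphi-Y|^p$.

From now on $X$ is regular. Let $Y^*$ and $\varphi^*$ be the suprema of $|Y|$ and $|\varphi|$ on $[0,1]$. Fix $\varepsilon>0$ and put
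$$B_n=\{s\in(0,1]:|\hat\varphi_{n+s}-\varphi_{(n+s)-}|>\varepsilon\}.$$
If $\alpha$ is the restriction of $A$ to $(0,1]$, then (5) says that
$$\langle\alpha^{(n)}(B_n)\rangle=0 .\tag{14}$$
We write $|\alpha|$ for the total mass of $\alpha$.

**Step 4. Uniform control on windows.** Call a random set $V\subset(0,1]$ *quiet* if for every $\eta>0$ there are a simple process $e$, a simple $\{0,1\}$-valued process $\chi$, and an event $G$ with $P(G)\ge1-\eta$, such that on $G$
$$\chi=1\ \text{on }V,\qquad|\varphi-e|\le\eta\ \text{on }\{\chi=1\}.$$
We claim that for quiet $V$ the set
$$S=\{n:\ |\hat\varphi_{n+s}-\varphi_{n+s}|>\varepsilon\text{ for some }s\in V^{(n)}\}\quad\text{has density zero.}\tag{15}$$

Fix $L$ and $\eta<\varepsilon/2$. By the approximation in Step 2 we may take $e$ and $\chi$ elementary, of order $j$ say. When $k(n)\ge j$, look for the first cell of order $k(n)$ on which
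$$\chi^{(n)}_s=1\quad\text{and}\quad|\hat\varphi_{n+s}-c_L(e_s^{(n)})|>\varepsilon/2 .$$
Let $\psi_n(s)=2^{k(n)}\operatorname{sign}(\hat\varphi_{n+s}-c_L(e^{(n)}_s))$ on that cell, and $\psi_n(s)=0$ elsewhere. If there is no such cell, or if $k(n)<j$, let $\psi_n=0$. The pattern of a cell determines the patterns of the earlier cells, so this is a test of type (b). It satisfies
$$\frac\varepsilon2\,1\{\psi_n\not\equiv0\}\le\int_0^1\psi_n(s)\big(\hat\varphi_{n+s}-c_L(\varphi_{n+s})\big)ds+\eta+2L\,1_{G^c}^{(n)} .$$
If $\psi_n\equiv0$, $k(n)\ge j$ and $T_n\omega\in G\cap\{\varphi^*\le L\}$, then $n\notin S$. So (10) and (12) give
$$\langle1_S(n)\rangle\le\frac2\varepsilon\big(\Gamma_L+\eta+2LP(G^c\mid\mathcal I)\big)+P(\varphi^*>L\mid\mathcal I).$$
The expectation of the right side tends to zero if we let $\eta\to0$ and then $L\to\infty$. This proves (15).

We need two kinds of quiet sets. In both, $e$ equals $\varphi_a$ on the cell with left endpoint $a$, for cells of sufficiently high order.

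First, if $\varphi$ is continuous, then $(0,1]$ is quiet, with $\chi=1$. This proves (7). By (9) it also proves (5) for every clock in the situation of (iii).

Second, let $\tau$ be a predictable time with values in $(0,1]\cup\{\infty\}$ such that $\varphi_\tau=\varphi_{\tau-}$ on $\{\tau<\infty\}$. Then $\{\tau\}\cap(0,1]$ is quiet. To see this, choose a dyadic $\delta>0$ such that, with probability at least $1-\eta/2$, either $\tau=\infty$ or $\varphi$ oscillates by at most $\eta$ on $[\tau-\delta,\tau+\delta]$. A predictable time $\tau>0$ is the increasing limit of strictly smaller stopping times [10, I.2]. Take one far along this sequence and round it up to a sufficiently fine dyadic grid containing $\delta$. We obtain a stopping time $\rho$ such that, with probability at least $1-\eta/2$,
$$\tau-\delta<\rho<\tau\ \text{ if }\tau<\infty,\qquad\rho>1\ \text{ if }\tau=\infty .$$
The indicator $\chi$ of $(\rho,\rho+\delta]$ is simple on $(0,1]$ and has the required properties. By (15),
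$$\{n:\tau^{(n)}\in B_n\}\ \text{has density zero.}\tag{16}$$

**Step 5. Atomless clocks.** For a function or finite sequence $y$, let $O_a(y)$ be the largest $l$ for which there are times $s_1<t_1\le s_2<\dots\le s_l<t_l$ with $|y(t_i)-y(s_i)|>a$ for all $i$. Processes are here restricted to $(0,1]$. We first show that for every $a>0$
$$\lim_{K\to\infty}\langle1\{O_a(H_{n+\cdot})>K\}\rangle=0 .\tag{17}$$

Given $\eta>0$, approximate $Y$ on $[0,1]$ by the step function $Y'$ that starts at $Y_0$ and is reset to $Y$ whenever the distance between them exceeds $\eta/2$. It has finitely many steps. Replace it by zero on the event where $|Y'_0|$ plus its total variation exceeds $v$. For a large constant $v$, the variable $\zeta=\sup_{[0,1]}|Y-Y'|$ then has $E\zeta\le\eta$, because $Y^*$ is integrable.

For every $k$, the function $c_k(Y')$ is a difference of two nondecreasing functions with values in $[0,v]$, and $|c_k(Y)-c_k(Y')|\le\zeta$. Averaging over cells preserves these properties. Give $I_m$ the uniform probability and the filtration generated by the maps $n\mapsto W_{k_m,i}(n)$, $0\le i<2^{k_m}$. On this finite space, the value of $H$ on the $i$th cell is the conditional expectation of $Z_{k_m,i}$ given the $i$th $\sigma$-field. Proposition 5.3 gives
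$$\#\{n\in I_m:O_a(H_{n+\cdot})>K\}\le\frac{C(v,a)\,m}K+\frac4a\sum_{n\in I_m}\zeta^{(n)} .$$
The limit in (17) is thus at most $(4/a)E(\zeta\mid\mathcal I)$, whose expectation is at most $4\eta/a$. This proves (17).

Let $B_n^j$ be the union of the cells of order $j$ that meet $B_n$, and let $N_n^j$ be their number. For fixed $j$, (3) and (11) show that all $n$ outside a set of density zero satisfy
$$\int_0^1|\hat\varphi_{n+s}-\varphi_{(n+s)-}|\,ds<2^{-j}\frac\varepsilon2,\qquad\sup_{0<s\le1}|\hat\varphi_{n+s}-H_{n+s}|\le\frac\varepsilon{16}.$$
For these $n$, every cell of order $j$ contains a point where the error is at most $\varepsilon/2$. In a cell that also meets $B_n$, either $H$ or the left limit process $\varphi_-$ must change by more than $\varepsilon/8$. Therefore
$$N^j_n\le O_{\varepsilon/8}(H_{n+\cdot})+O_{\varepsilon/8}(\varphi_-)^{(n)} .$$
The right side does not depend on $j$, and $O_{\varepsilon/8}(\varphi_-)$ is finite because $\varphi$ is càdlàg. By (17) and the ergodic theorem,
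$$d_K:=\sup_j\langle1\{N_n^j>K\}\rangle\to0\quad\text{as }K\to\infty .$$

Let $\alpha$ be any atomless random measure on $(0,1]$ with $E|\alpha|<\infty$. Then $a_j=\max_i\alpha(\Delta_{j,i})$ decreases to zero. By (9),
$$\langle\alpha^{(n)}(B_n^j)\rangle\le K\,E(a_j\mid\mathcal I)+c\,d_K+E((|\alpha|-c)^+\mid\mathcal I).$$
Letting $j$, $K$ and $c$ tend to infinity in this order gives
$$\lim_{j\to\infty}\langle\alpha^{(n)}(B_n^j)\rangle=0 .\tag{18}$$
As $B_n\subset B^j_n$, we obtain (14) for atomless $\alpha$.

**Step 6. Clocks with atoms.** Let $\alpha$ be any $\mathcal F_\infty$-measurable random measure on $(0,1]$, with $E|\alpha|<\infty$, that charges no scheduled revision. We prove (14).

Suppose first that $\alpha$ is $\mathcal F_1$-measurable. Replacing $\alpha$ by $\alpha1\{|\alpha|\le c\}$ changes the left side of (14) by at most $E(|\alpha|1\{|\alpha|>c\}\mid\mathcal I)$. So we may assume $|\alpha|\le c$.

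Let $\tilde\alpha$ be the dual predictable projection of $\alpha$ [8, VI.73]. This is the random measure on $(0,1]$ with predictable distribution function that satisfies
$$E\int\xi\,d\alpha=E\int\xi\,d\tilde\alpha\quad\text{for all predictable }\xi\ge0 .\tag{19}$$
Taking $\xi_s=\tilde\alpha((0,s])$ gives $E|\tilde\alpha|^2\le2E\int\xi\,d\tilde\alpha\le2cE|\tilde\alpha|\le2c^2$. The set $B_n$ is predictable for the filtration $(\mathcal F_{n+s})_s$. By (19) and stationarity, the $\mathcal F_{n+1}$-measurable variable $\alpha^{(n)}(B_n)-\tilde\alpha^{(n)}(B_n)$ has conditional mean zero given $\mathcal F_n$. By Proposition 5.1(a), it suffices to prove (14) for $\tilde\alpha$.

The atomless part of $\tilde\alpha$ is covered by Step 5. The jump times of a predictable càdlàg process can be listed by predictable times with disjoint graphs [10, I.2.24]. Let $\tau_1,\tau_2,\dots$ list the atoms of $\tilde\alpha$ in this way, with $\tilde\alpha(\{\tau_l\})>0$ on $\{\tau_l<\infty\}$.

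Consider the time equal to $\tau_l$ on the event
$$\{\tau_l<\infty,\ P(\varphi_{\tau_l}\ne\varphi_{\tau_l-}\mid\mathcal F_{\tau_l-})>0\}\in\mathcal F_{\tau_l-}$$
and to $\infty$ elsewhere. It is predictable and is a scheduled revision. Its graph is not charged by $\alpha$, hence by (19) not by $\tilde\alpha$. The displayed event is therefore null, and (16) applies to $\tau_l$. By (9), each single atom contributes zero to (14). The atoms with $l>l_0$ together contribute at most $E(\sum_{l>l_0}\tilde\alpha(\{\tau_l\})\mid\mathcal I)$, which tends to zero as $l_0\to\infty$. This settles the $\mathcal F_1$-measurable case.

In general, let $\bar\alpha$ be the random measure $E(\alpha\mid\mathcal F_1)$. By a monotone class argument, $E(\alpha(\Lambda)\mid\mathcal F_1)=\bar\alpha(\Lambda)$ for every random set $\Lambda$ that is measurable for the product of $\mathcal F_1$ and the Borel sets. In particular $\bar\alpha$ charges no scheduled revision, so it satisfies (14). List the atoms of $\bar\alpha$ as distinct $\mathcal F_1$-measurable points $\rho_1,\rho_2,\dots$, with $\rho_l=\infty$ once the list is exhausted.

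The event $\{\rho_l^{(n)}\in B_n\}$ belongs to $\mathcal F_{n+1}$. Proposition 5.1(b) gives
$$\big\langle\alpha(\{\rho_l\})^{(n)}1\{\rho_l^{(n)}\in B_n\}\big\rangle=\big\langle\bar\alpha(\{\rho_l\})^{(n)}1\{\rho_l^{(n)}\in B_n\}\big\rangle=0 .$$
Bounding the tail of the sum over $l$ as before, we get (14) for the restriction of $\alpha$ to $\{\rho_1,\rho_2,\dots\}$.

Let $\alpha'$ be the rest of $\alpha$. Its conditional expectation given $\mathcal F_1$ is the atomless part $\bar\alpha'$ of $\bar\alpha$. By left continuity of the error, the event that a given cell meets $B_n$ belongs to $\mathcal F_{n+1}$. Applying Proposition 5.1(b) to each of the finitely many variables $\alpha'(\Delta_{j,i})$ gives
$$\langle\alpha'^{(n)}(B_n)\rangle\le\langle\alpha'^{(n)}(B_n^j)\rangle=\langle\bar\alpha'^{(n)}(B_n^j)\rangle .$$
The right side tends to zero by (18). This proves (14), and hence (5), for all admissible clocks.

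**Step 7. Moments.** Assume $X^*\in L^q$ with $q>1$, and put $\mathcal E_n=\sup_{0<s\le1}|\hat\varphi_{n+s}-\varphi_{(n+s)-}|$. Doob's inequality gives $\varphi^*\in L^q$. On the finite filtered space $I_m$ of Step 5, $(|H|-L)^+$ is dominated by the martingale of conditional expectations of $n\mapsto(Y^{*(n)}-L)^+$. Doob's inequality on that space gives
$$\sum_{n\in I_m}\sup_{0<s\le1}((|H_{n+s}|-L)^+)^q\le\Big(\frac q{q-1}\Big)^q\sum_{n\in I_m}((Y^{*(n)}-L)^+)^q .$$
With (11) and the ergodic theorem this shows $\langle((\mathcal E_n-2L)^+)^q\rangle\to0$ as $L\to\infty$. Consequently
$$\lim_{L\to\infty}\langle\mathcal E_n^q1\{\mathcal E_n>L\}\rangle=0 .\tag{20}$$
Now (8) follows from (7) and (20). For (6), observe that
$$\int_{(n,n+1]}|\hat\varphi_u-\varphi_{u-}|^pA(du)\le\varepsilon^p|\alpha|^{(n)}+L^p\alpha^{(n)}(B_n)+\mathcal E_n^p1\{\mathcal E_n>L\}\,|\alpha|^{(n)} .$$
The middle term averages to zero by (14). For the last term use Hölder's inequality with exponents $q/p$ and $q/(q-p)$, followed by (20). Letting $L\to\infty$ and $\varepsilon\to0$ gives (6), both in (ii) and in (iii). Theorem 1 is proved. □

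## 4. PROOF OF THEOREM 2

As in the negative results of Bailey [3] and Ryabko [17], we defeat the estimator in stages. Here the information that would correct it is encrypted, with keys published long before the observation begins. Rescaling time, we may assume $\beta=2$.

**The processes.** For $n\in\mathbb Z$ take the following independent variables: a uniform point $\tau_n\in(0,1)$ with binary digits $d_{n,1},d_{n,2},\dots$, a fair sign $\xi_n$, and fair signs $\nu_{n,q}$ indexed by the dyadic rationals $q\in(0,1)$. Define the *hints*
$$S_{n,q}=\xi_n\ \text{ if }q>\tau_n,\qquad S_{n,q}=\nu_{n,q}\ \text{ otherwise.}$$
The *messages* of period $n$ are the hints and the signs $2d_{n,j}-1$. Denote them by $M_{n,i}$, with $i$ in a countable index set. *Layer* $k\ge1$ consists of the hints at odd multiples of $2^{-k}$ and, if $k\ge2$, the digit $d_{n,k-1}$.

Take further independent fair signs $\kappa_{n,i}$ and $\kappa'_{n,i}$, and fix lags $\lambda_k\in\{1,2,\dots,\infty\}$. For each $i$ in layer $k$, period $n$ displays two signs: the encrypted message $M_{n,i}\kappa_{n,i}$ and the future key $\kappa_{n+\lambda_k,i}$. If $\lambda_k=\infty$, it displays $\kappa'_{n,i}$ in place of the key.

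Assign to the displayed signs distinct slots $z\in(1,3)$, the same in every period. The encrypted hint at $q$ gets the slot $2+q$, and all other slots lie in $(1,2)$. Let $\sigma_{n,z}$ be the sign in slot $z$, and fix weights $a_z>0$ with sum $1/2$. Define a continuous function $G_n$ on $[0,6]$, vanishing at $0$, $1$ and $6$, as follows:

* on $[0,1]$ it is the symmetric tent of height $2$;
* on $[1,3]$ it is $\sum_za_z\sigma_{n,z}(s-z)^+$;
* on $[4,5]$ it equals $\xi_n$;
* on $[3,4]$ and $[5,6]$ it is linear.

With $U$ independent and uniform on $[0,6)$, put
$$t_n=U+6n,\qquad X_{t_n+s}=G_n(s)\quad(0\le s\le6),\qquad\theta_n=t_n+2+\tau_n .$$
The process $X$ is a factor of the suspension of an i.i.d. sequence under a constant roof. It is bounded by $2$ and has Lipschitz constant $4$. So $X\in\mathcal C$ for every choice of lags, and $\sum_n\delta_{\theta_n}$ is a clock.

Let $u=t_n+2+s$ with $0<s<1$, so that $X_{u+2}=\xi_n$. The tents reveal $U$, and the slope of $G_n$ jumps by $a_z\sigma_{n,z}$ at $z$. Thus the path up to $u$ is equivalent to $U$, the functions $G_l$ with $l<n$, and the signs $\sigma_{n,z}$ with $z<2+s$. Among the messages of period $n$ displayed so far, those of finite lag can be decoded. The others are multiplied by fair signs that appear nowhere else. These undecodable signs, the displayed keys, $U$ and the earlier periods are jointly independent of $(\tau_n,\xi_n,(\nu_{n,q})_q)$. Hence, almost surely for almost every $s$,
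$$\varphi_{t_n+2+s}=E\big(\xi_n\mid\text{messages of period }n\text{ with finite lag and slot}<2+s\big).\tag{21}$$

**Choice of the lags.** Put $\lambda_1=1$. Suppose that finite $\lambda_1,\dots,\lambda_k$ have been chosen, and consider the process in which all later lags are infinite.

The decoded digits determine the dyadic interval $J$ of length $2^{1-k}$ that contains $\tau_n$. Let $\mu$ be its midpoint, and let $s$ be interior to its right half. The decoded hints at or before the left endpoint of $J$ are known to be noise. The only other decoded hint before $s$ is $S_{n,\mu}$, which is $\xi_n$ if $d_{n,k}=0$ and $\nu_{n,\mu}$ if $d_{n,k}=1$. By (21),
$$\varphi_{t_n+2+s}=\tfrac12S_{n,\mu}=\pm\tfrac12\quad\text{for almost every }s\text{ in the right half of }J .$$

The first $k$ layers depend on $\tau_n$ only through its first $k$ digits, and the keys of the later layers are never displayed. So, given the whole process and those $k$ digits, $\tau_n$ is uniform on an interval of length $2^{-k}$. When $d_{n,k}=1$, this interval is the right half of $J$. It follows that
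$$P\big(d_{n,k}=1,\ |R_{\theta_n}(X)|<\tfrac14\big)\le2^kE\int_{t_n+2}^{t_n+3}1\{|R_u(X)-\varphi_u|>\tfrac14\}\,du .$$
The Cesàro means of the right side tend to zero, by the hypothesis on $R$ and bounded convergence. The digits $d_{n,k}$, $n\ge0$, are independent and fair. Hence there is $N_k\ge k$ for which the event
$$F_k=\Big\{\#\{0\le n<N_k:|R_{\theta_n}(X)|\ge\tfrac14\}\ge\big(\tfrac12-\tfrac1k\big)N_k\Big\}$$
has probability at least $1-2^{-k}$. Choose a finite $\lambda_{k+1}>\max(\lambda_k,N_k)$ and continue.

**The final process.** Now let $X$ be the process with all the chosen lags. The event $F_k$ depends only on $U$ and the pairs $(\tau_n,G_n)$ with $-1\le n<N_k$. In a layer above $k$, the keys used in these periods have indices less than $N_k$, while the keys displayed in them have indices at least $N_k$. The joint law of these variables is therefore the same as at stage $k$. So $P(F_k)\ge1-2^{-k}$ for the final process too. By the Borel–Cantelli lemma, $F_k$ occurs for all large $k$.

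All messages can now be decoded from the infinite past. In particular, $\theta_n$ is known at the earlier time $t_n+2$. So it is predictable for $n\ge0$, and the clock is $\mathcal F_\infty$-measurable. The hints before $\tau_n$ are known to be noise, and each later hint reveals $\xi_n$. By (21), and since $\varphi$ is càdlàg,
$$\varphi_{\theta_n-}=0,\qquad\varphi_{\theta_n}=\xi_n .$$
Thus $|R_{\theta_n}(X)-\varphi_{\theta_n-}|=|R_{\theta_n}(X)|$, and the events $F_k$ give the assertion. Theorem 2 is proved. □

## 5. APPENDIX

The following are variants of classical facts. We use the notation of Section 3.

**Proposition 5.1.** *(a) Let $(\mathcal G_n)$ be a filtration and $l\ge1$. If $D_n$ is $\mathcal G_{n+l}$-measurable and $\sup_nED_n^2<\infty$, then almost surely*
$$\frac1N\sum_{n=0}^{N-1}\big(D_n-E(D_n\mid\mathcal G_n)\big)\to0 .$$
*(b) If $\xi\in L^1(\mathcal F_\infty)$ and $b_n$ is $\mathcal F_{n+1}$-measurable with $|b_n|\le1$, then almost surely*
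$$\frac1N\sum_{n=0}^{N-1}b_n\big(\xi-E(\xi\mid\mathcal F_1)\big)^{(n)}\to0 .$$

*Proof.* In (a), the terms in each residue class modulo $l$ are martingale differences bounded in $L^2$, so the martingale strong law applies.

If $\xi$ is bounded and $\mathcal F_l$-measurable for some $l$, then (b) follows from (a) with $\mathcal G_n=\mathcal F_{n+1}$. Such variables $\xi'$ are dense in $L^1(\mathcal F_\infty)$. By the ergodic theorem, the upper limit of the modulus of the averages for $\xi$ is bounded by a variable with expectation at most $2E|\xi-\xi'|$. □

**Proposition 5.2.** *Let $g$ be a bounded random variable and put $Q_mg=m^{-1}\sum_{n\in I_m}g^{(n)}$. Then almost surely*
$$\frac1M\sum_{m=1}^M|Q_mg-E(g\mid\mathcal I)|\to0 .$$

*Proof.* Put $\bar g=E(g\mid\mathcal I)$ and $g_l=l^{-1}\sum_{j=0}^{l-1}g^{(j)}$. Since $|Q_mg-Q_mg_l|\le2l\|g\|_\infty/m$,
$$\sum_{m\le M}m|Q_mg-\bar g|\le\sum_{0\le n<n_{M+1}}|g_l-\bar g|^{(n)}+2lM\|g\|_\infty .$$
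After division by $n_{M+1}$, the right side tends to $E(|g_l-\bar g|\mid\mathcal I)$. The expectation of this limit tends to zero as $l\to\infty$, by the mean ergodic theorem. So the left side is $o(M^2)$.

In the unweighted sum, the terms with $m>\delta M$ therefore contribute $o(M)$. The others contribute at most $2\delta M\|g\|_\infty$, and $\delta>0$ is arbitrary. □

**Proposition 5.3.** *Let $(\mathcal G_i)$ be a filtration with finitely many indices, and let $Z_i=Z_i'-Z_i''+\zeta_i$. Assume that $Z_i'$ and $Z_i''$ are nondecreasing in $i$ with values in $[0,v]$, and that $|\zeta_i|\le\zeta\in L^1$. These sequences need not be adapted. Then $H_i=E(Z_i\mid\mathcal G_i)$ satisfies, for all $a,K>0$,*
$$P(O_a(H)>K)\le\frac{C(v,a)}K+\frac{4E\zeta}a,$$
*where $C(v,a)$ depends only on $v$ and $a$.*

*Proof.* The sequences $H'_i=E(Z'_i\mid\mathcal G_i)$ and $H_i''=E(Z''_i\mid\mathcal G_i)$ are submartingales with values in $[0,v]$. By Doob's maximal inequality, $\max_iE(\zeta\mid\mathcal G_i)\le a/4$ outside an event of probability at most $4E\zeta/a$. Outside that event,
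$$O_a(H)\le O_{a/4}(H')+O_{a/4}(H'').$$
An increment of modulus greater than $a/4$ crosses one of the intervals $[la/8,(l+1)a/8]$, $0\le l\le8v/a$. By Doob's upcrossing inequality, each of $H'$ and $H''$ has on average at most $8v/a$ upcrossings of such an interval. The number of downcrossings exceeds the number of upcrossings by at most one. So the right side has expectation at most $C(v,a)=2(1+8v/a)(1+16v/a)$, and Markov's inequality finishes the proof. □
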